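# Heisenberg-limited learning of many-body spectra and dynamics without quantum control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without quantum control, the coefficients of broad classes of many-body Hamiltonians can be learned only at the standard quantum limit. We ask what remains learnable at the Heisenberg limit, and find that the whole Hamiltonian is, up to a change of basis. For any $N$-qubit Hamiltonian with $m$ unknown coefficients, we give an algorithm that uses only uninterrupted time evolution and returns all $2^N$ eigenvalues to precision $\epsilon$ in total evolution time $\tilde O(m^{5/2}/\epsilon)$. It assumes nothing about locality, gaps or thermalization. The same algorithm predicts the dynamics up to time $\tau$ with small error $\theta$ at cost $\tilde O(m^2\tau/\theta^2)$, which we prove is optimal up to logarithms. For every other estimation task, it attains the two-point lower bound up to a factor $\tilde O(m^{5/2})$ in time. For the density of states, non-adaptive experiments on product states suffice, at cost $\tilde O(m/\epsilon)$.

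---

How quickly a Hamiltonian can be learned depends on whether its evolution can be steered. With interleaved gates or added fields, the coefficients of a local Hamiltonian can be found to precision $\epsilon$ in total time $O(\epsilon^{-1})$, the Heisenberg limit [1–3]. Dutkiewicz, O'Brien and Schuster [1] showed that without such control the cost rises to $\Omega(\epsilon^{-2})$ in two situations: when some shift of the coefficients preserves the spectrum, and when the system obeys the eigenstate thermalization hypothesis (ETH).

Their explanation is that the Fisher information of eigenvalues grows quadratically in time, while that of eigenvectors saturates. They use the second half of this observation to prove lower bounds. The first half raises a question that, to our knowledge, has not been posed: *can the spectrum of a many-body Hamiltonian actually be learned at the Heisenberg limit without control, at a cost polynomial in the system size?*

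There are reasons to expect that it cannot. There are $2^N$ levels, with exponentially small spacings. Measuring a level normally requires a state that overlaps its eigenvector, and the eigenvectors are what the no-go theorems hide. Moreover, after time $1/\epsilon$ the coefficients may still be wrong by $\sqrt\epsilon$. Perturbation theory then allows a second-order energy shift of $\epsilon$ divided by a level spacing.

In this work we show that the answer is nevertheless yes, for every Hamiltonian. This follows from a general converse to the no-go theorems. Without control, estimation is never much harder than distinguishing two known Hamiltonians.

## 1 Background and problem definition

We consider $N$-qubit Hamiltonians
$$H(\mathbf u)=H_0+V(\mathbf u),\qquad V(\mathbf u)=\sum_{a=1}^m u_aP_a .$$
The Hermitian operators $H_0$ and $P_a$ are known. The $P_a$ are traceless and linearly independent, with spectral norm $\|P_a\|\le1$. Distinct non-identity Pauli operators are the main example. The unknown vector $\mathbf u$ lies in a known compact set $\Theta\subseteq[-1,1]^m$, so $\|H(\mathbf u)\|\le\Lambda:=\|H_0\|+m$. We write $U_t(\mathbf u)=e^{-iH(\mathbf u)t}$, and $E_1(\mathbf u)\le\dots\le E_{2^N}(\mathbf u)$ for the eigenvalues.

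We use the "no quantum control" model of Ref. [1]. An experiment prepares a state, applies $U_t(\mathbf u)$ once, and measures. The state, time and measurement are arbitrary and may depend on earlier outcomes. A protocol performs a bounded number of experiments, and its cost $T$ is the worst-case sum of their evolution times. Preparation, measurement and classical computation are not charged. Our algorithms use no ancillas, while our lower bounds allow them. The notation $\tilde O$ hides logarithmic factors, and we use "Heisenberg limit" up to such factors.

Our results are organized around the *distinguishing rate*
$$\Gamma(\mathbf u,\mathbf u')=\sup_{t>0}\frac{x_t(\mathbf u,\mathbf u')^2}{t},\qquad x_t(\mathbf u,\mathbf u')=\|U_t(\mathbf u)-U_t(\mathbf u')\| .$$
No protocol without control can tell $\mathbf u$ from $\mathbf u'$ in time much less than $1/\Gamma$ (Lemma 5). A small shift of the energies contributes to $\Gamma$ at first order. A small rotation of the eigenbasis contributes only at second order.

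## 2 Results

We state the results informally here. Precise statements and proofs are in the appendices.

**Theorem 1 (informal).** *There is an adaptive algorithm with no quantum control and total time $T=\tilde O(m^{5/2}/\epsilon)$ whose output $\tilde{\mathbf u}$ satisfies, with high probability, $\Gamma(\mathbf u,\tilde{\mathbf u})\le\epsilon$ and*
$$\max_j|E_j(\tilde{\mathbf u})-E_j(\mathbf u)|\le 3\epsilon .$$

A single run therefore determines the ground energy, the gap, and the free energy at every temperature, each to additive error $O(\epsilon)$. This includes the Hamiltonians covered by both no-go theorems of Ref. [1].

The algorithm keeps an estimate $\mathbf w$ and measures the echo $U_t(\mathbf w)^\dagger U_t(\mathbf u)$ over a time horizon that doubles in each round. To first order the echo is $1-iA_t$, where $A_t$ is the time-integrated perturbation that determines the Fisher information in Ref. [1]. Since $A_t$ is linear in $\mathbf u-\mathbf w$, each round would be an $m$-dimensional regression if the higher orders could be ignored.

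The usual bound on the higher orders is $t^2\|V(\mathbf u-\mathbf w)\|^2$. It is useless here, because we need $t\sim1/\epsilon$ while the coefficients remain uncertain at the level $\sqrt\epsilon$. Our main technical step (Lemma 9) replaces it with
$$\big\|U_t(\mathbf w)^\dagger U_t(\mathbf u)-1+iA_t\big\|\le\frac t2\sum_{s=t/2,\,t/4,\dots}\frac{x_s(\mathbf u,\mathbf w)^2}{s}.\tag{1}$$
No gap or dimension appears. Each summand is a rate at which a shorter experiment can detect the error. Thus any error that spoils linearity at time $t$ can be found and removed by shorter experiments, in total time nearly proportional to $t$.

The same argument gives the cost of predicting the dynamics.

**Theorem 2 (informal).** *For $\theta\le1/\tilde O(\sqrt m)$, total time $\tilde O(m^2\tau/\theta^2)$ suffices, with no control, to learn $U_t(\mathbf u)$ to spectral-norm error $\theta$ simultaneously for all $0\le t\le\tau$. Time $\Omega(m^2\tau/\theta^2)$ is necessary, even for non-interacting qubits.*

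Learning the coefficients first and then propagating their error costs time proportional to $\tau^2$. By Theorem 2 the true cost is linear in $\tau$, as it is with control. The quadratic advantage of control applies to the accuracy of a prediction, but not to its horizon.

The algorithm does not need to know which property of $H$ is wanted. For any function $F$ from $\Theta$ to a metric space, define
$$\mu_F(\mathbf u,\epsilon)=\sup\{\operatorname{dist}(F(\mathbf u),F(\mathbf u')):\ \mathbf u'\in\Theta,\ \Gamma(\mathbf u,\mathbf u')\le\epsilon\}.$$

**Theorem 3 (informal).** *For every $F$ and $\mathbf u$, the estimate $F(\tilde{\mathbf u})$ from Theorem 1 has error at most $\mu_F(\mathbf u,\epsilon)$. No control-free protocol with $T\le1/(16\epsilon)$ can guarantee less than half this error near $\mathbf u$. A smooth real function $F$ can be learned at the Heisenberg limit near an interior point $\mathbf u$ exactly when it is stationary along every direction that preserves the spectrum to first order. Otherwise it is standard quantum limited.*

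The states used by this algorithm can be complicated. If an average error over the levels is acceptable, then neither adaptivity nor entangled inputs are needed.

**Theorem 4 (informal).** *There is a non-adaptive protocol with no control, using random product inputs and random entangled measurement bases, that achieves $2^{-N}\sum_j|E_j(\tilde{\mathbf u})-E_j(\mathbf u)|\le\epsilon$ in total time $\tilde O(m/\epsilon)$.*

## 3 Comparison to previous work

**Learning with control:** Heisenberg-limited algorithms for general local Hamiltonians modify the evolution with gates or added terms [1–3]. Recent work reduces the control to static single-qubit fields [4, 5] or to infrequent operations [6]. Abbas et al. [7] introduced a time-constrained distance close to the one in Theorem 2, and learn in it using control.

**Learning without control:** Existing many-body algorithms estimate the coefficients, at a cost scaling as $\epsilon^{-2}$ [8–10]. To our knowledge, the best previous general guarantees for spectra and dynamics are those obtained from these estimates. For lattice Hamiltonians, Ref. [8] gives $\tilde O(m^2/\epsilon^2)$ for the spectrum and $\tilde O(m^2\tau^2/\theta^2)$ for the dynamics. Theorem 1 improves the first bound once $\epsilon\ll m^{-1/2}$, and Theorem 2 improves the second by a factor of $\tau$. Neither needs locality.

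**Fisher information criteria:** The different roles of eigenvalues and eigenvectors appear in Refs. [11, 1]. The closest result to ours is by O'Connor et al. [12], who show that the Fisher information matrix grows quadratically in all directions when the diagonal parts of the generators are independent, and fails to otherwise. The criterion at the end of Theorem 3 is thus known at the level of Fisher information. Such statements concern infinitesimal shifts about a known Hamiltonian at asymptotically long times. We provide an algorithm that starts with no estimate, with guarantees in Theorems 1 and 2 that are uniform in the gaps and the Hilbert space dimension.

**Phase estimation:** Heisenberg-limited energy estimation [13–15] treats a few levels and needs input states with appreciable overlap on them. We need no such input, and we never resolve individual levels.

**Techniques:** The echo experiment is due to Wiebe et al. [16], and the doubling schedule follows Refs. [13, 1]. Regression with an optimal design under bounded bias is taken from Refs. [17, 18]. The dyadic recursion behind Eq. (1) is of the kind used in sewing lemmas [19]. The related integral-action bound of Burgarth et al. [20] carries a factor $1+t\|V\|$, which diverges in our regime. Lemma 6 combines an averaging construction from the perturbation theory of flows [21] with a known commutator inequality [22]. Theorem 4 uses the relation between echoes and work statistics [23], and state discrimination in random bases [24].

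## 4 Discussion

Without control, the only obstruction to the Heisenberg limit is the choice of basis. Thermalization can hide most of the coefficients, but it hides none of the energies.

Our results also complete an argument in Appendix D.7 of Ref. [1]. There the Fisher information of a single unknown coefficient is shown to be quadratic under the ETH, and an adaptive protocol is argued informally to attain it. Corollary 17 below gives a protocol with a proof, without the ETH and with only polylogarithmic dependence on the size of a local system.

Our bounds concern evolution time only. The state preparation, measurements and classical processing may take time exponential in $N$. It remains open which spectral quantities admit computationally efficient versions. It is also open whether the logarithms can be removed. Finally, the optimal power of $m$ for reaching $\Gamma\le\epsilon$ lies between $2$ and $5/2$, and the power for the spectrum alone could be smaller.

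## A Preliminaries

Throughout, $0<\epsilon,\delta\le1/2$. We omit the arguments of $x_t$ and $\Gamma$ when they are clear. Unitarity and Duhamel's formula give
$$x_{t+s}\le x_t+x_s,\qquad x_t\le\min\{2,\ t\|H-H'\|\},\qquad\text{and hence}\quad\Gamma\le2\|H-H'\|.\tag{2}$$
The definition of $\Gamma$ applies to any two Hamiltonians, and $\sqrt\Gamma$ satisfies the triangle inequality.

For probability distributions $p,q$, the affinity $B=\int\sqrt{pq}$ and the total variation distance satisfy $\mathrm{TV}^2\le1-B^2$.

### A.1 The distinguishing rate

**Lemma 5.** *For any adaptive protocol with no control and cost at most $T$, the laws of the data under $\mathbf u$ and $\mathbf u'$ satisfy $\mathrm{TV}\le\sqrt{T\,\Gamma(\mathbf u,\mathbf u')}$.*

*Proof.* We may assume $T\Gamma\le1$. Consider one experiment of duration $t$, and purify its input. The two output vectors are within distance $x_t$, so their overlap is at least $1-x_t^2/2\ge1-t\Gamma/2$. The affinity of the outcomes of any measurement is at least this overlap.

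After the first experiment, every continuation costs at most $T-t$. Induction on the number of experiments gives
$$B\ge(1-t\Gamma/2)\big(1-(T-t)\Gamma/2\big)\ge1-T\Gamma/2 .$$
Hence $\mathrm{TV}^2\le T\Gamma$. ∎

**Lemma 6.** *There is a unitary $Q$ with $\|H(\mathbf u)-Q^\dagger H(\mathbf u')Q\|\le3\Gamma(\mathbf u,\mathbf u')$. In particular, $\max_j|E_j(\mathbf u)-E_j(\mathbf u')|\le3\Gamma(\mathbf u,\mathbf u')$.*

*Proof.* Call the Hamiltonians $H$ and $H'$. If $\Gamma=0$ they are equal. Otherwise put
$$\tau=\frac9{16\Gamma},\qquad W_t=e^{iH't}e^{-iHt},\qquad S=\frac1\tau\int_0^\tau W_t\,dt .$$
Since $\|W_t-1\|\le\sqrt{\Gamma t}$, we have $\|S-1\|\le\frac23\sqrt{\Gamma\tau}=\frac12$. Since $\dot W_t=i(H'W_t-W_tH)$, we also have
$$\|H'S-SH\|=x_\tau/\tau\le4\Gamma/3 .$$

Take the polar decomposition $S=QM$, so that $M\ge1/2$, and let $H''=Q^\dagger H'Q$. Then $\|H''M-MH\|\le4\Gamma/3$. Let $\phi$ be a unit eigenvector of $H''-H$ whose eigenvalue $\lambda$ has largest modulus. We have
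$$\langle\phi|H''M-MH|\phi\rangle=\lambda\langle\phi|M|\phi\rangle+\langle\phi|[H,M]|\phi\rangle .$$
The first term is real and the second is imaginary, so $|\lambda|\le8\Gamma/3$. The eigenvalue bound follows from Weyl's inequality. ∎

### A.2 Regression with an optimal design

We use the Kiefer–Wolfowitz theorem [17]. It states that any compact set $\mathcal F$ spanning $\mathbb R^m$ carries a probability distribution $\pi$, supported on at most $m(m+1)/2$ points, such that $f^T(\sum_g\pi_g\,gg^T)^{-1}f\le m$ for all $f\in\mathcal F$. The next lemma is a form of the argument in Ref. [18].

**Lemma 7.** *For such a set $\mathcal F$ and any integer $n\ge m(m+1)/2$, there is a list of at most $2n$ vectors $f_i\in\mathcal F$ with the following property. Suppose $y_i=f_i\cdot\mathbf v+b_i+\xi_i$, where $|b_i|\le b$ and the $\xi_i$ are independent with $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$ for all real $\lambda$. Then, with probability at least $1-\delta$, the least-squares estimate $\hat{\mathbf v}$ satisfies*
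$$\max_{f\in\mathcal F}|f\cdot(\hat{\mathbf v}-\mathbf v)|\le\sqrt{2m}\,b+\sqrt{m\,(2m+4\ln(1/\delta))/n}.$$

*Proof.* List each support point $g$ of $\pi$ exactly $\lceil n\pi_g\rceil$ times, and let $\Phi$ be the matrix with these rows. By Cauchy–Schwarz, $|f\cdot\mathbf z|\le\sqrt{m/n}\,\|\Phi\mathbf z\|_2$ for all $f\in\mathcal F$ and all $\mathbf z$.

Let $\Pi$ be the rank-$m$ orthogonal projection onto the range of $\Phi$. Then $\Phi(\hat{\mathbf v}-\mathbf v)=\Pi(\mathbf b+\boldsymbol\xi)$, and $\|\Pi\mathbf b\|_2\le\sqrt{2n}\,b$. For an independent standard Gaussian vector $\mathbf g$,
$$\mathbb Ee^{\|\Pi\boldsymbol\xi\|_2^2/4}=\mathbb Ee^{\boldsymbol\xi\cdot\Pi\mathbf g/\sqrt2}\le\mathbb Ee^{\|\Pi\mathbf g\|_2^2/4}=2^{m/2}.$$
Markov's inequality gives $\|\Pi\boldsymbol\xi\|_2^2\le2m+4\ln(1/\delta)$ with probability at least $1-\delta$. ∎

## B A Heisenberg-limited algorithm with no quantum control

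We first define a metric in which the echo is nearly linear at all times up to a horizon $\tau$. We then show how to measure its linear part, and iterate.

### B.1 Linearizing the echo

Let $\mathcal D_\tau=\{\tau,\tau/2,\tau/4,\dots\}$ and define
$$\Delta_\tau(\mathbf u,\mathbf u')^2=\sum_{t\in\mathcal D_\tau}\frac\tau t\,x_t(\mathbf u,\mathbf u')^2 .$$
The series converges uniformly by Eq. (2), so $\Delta_\tau$ is continuous.

**Lemma 8.** *For any two points of $\Theta$:*

1. *$\Delta_\tau\le3\Lambda\tau$;*
2. *$\Delta_{2\tau}\le\sqrt6\,\Delta_\tau$;*
3. *$x_t\le\Delta_\tau\sqrt{t/\tau}$ for all $0\le t\le\tau$;*
4. *if $\Delta_\tau\le\theta\le1$, then $\Gamma\le4\theta/\tau$.*

*Proof.* (1) The bound $x_t\le2\Lambda t$ gives $\Delta_\tau^2\le8\Lambda^2\tau^2$.

(2) We have $\Delta_{2\tau}^2=2\Delta_\tau^2+x_{2\tau}^2$, and $x_{2\tau}\le2x_\tau\le2\Delta_\tau$.

(3) Expand $t=\sum_{s\in S}s$ in binary, with $S\subseteq\mathcal D_\tau$. Subadditivity, continuity and Cauchy–Schwarz give $x_t\le\sum_{s\in S}x_s\le\Delta_\tau(\sum_{s\in S}s/\tau)^{1/2}$.

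(4) For $t\le\tau$, use (3). For $t>\tau$, split $t$ into $\lceil t/\tau\rceil$ pieces of length at most $\tau$. This gives $x_t\le2\theta t/\tau$, and so $x_t^2\le2x_t\le4\theta t/\tau$. ∎

Fix a reference point $\mathbf w\in\Theta$ and write $\alpha_t(X)=U_t(\mathbf w)^\dagger XU_t(\mathbf w)$. Define
$$A_t(\mathbf v)=\int_0^t\alpha_s(V(\mathbf v))\,ds,\qquad\|\mathbf v\|_{\mathbf w,\tau}^2=\sum_{t\in\mathcal D_\tau}\frac\tau t\|A_t(\mathbf v)\|^2 .$$

**Lemma 9.** *Define $R_t$ by $U_t(\mathbf w)^\dagger U_t(\mathbf u)=1-iA_t(\mathbf u-\mathbf w)+R_t$. For every $t\in\mathcal D_\tau$,*
$$2\|R_t\|+x_t(\mathbf u,\mathbf w)^2\le\frac t\tau\,\Delta_\tau(\mathbf u,\mathbf w)^2.\tag{3}$$
*Consequently, for all $\mathbf u,\mathbf u'\in\Theta$,*
$$\Delta_\tau(\mathbf u,\mathbf u')\le\|\mathbf u-\mathbf u'\|_{\mathbf w,\tau}+\frac{\Delta_\tau(\mathbf u,\mathbf w)^2+\Delta_\tau(\mathbf u',\mathbf w)^2}{\sqrt2}.\tag{4}$$

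*Proof.* Let $W_t=U_t(\mathbf w)^\dagger U_t(\mathbf u)$ and $X_t=W_t-1$, so that $\|X_t\|=x_t$. The echo and its linear part obey the exact doubling identities
$$W_{2t}=\alpha_t(W_t)\,W_t,\qquad A_{2t}=\alpha_t(A_t)+A_t .$$
Since $R_t=X_t+iA_t$, these give
$$R_{2t}=\alpha_t(R_t)+R_t+\alpha_t(X_t)X_t .$$
The map $\alpha_t$ preserves norms, and therefore
$$\frac{\|R_{2t}\|}{2t}\le\frac{\|R_t\|}t+\frac{x_t^2}{2t}.$$
We have $\|R_t\|/t\to0$ as $t\to0$, so iterating this inequality proves Eq. (1). Multiplying Eq. (1) by two and adding $x_t^2$ proves Eq. (3).

Let $R_t'$ be the remainder for $\mathbf u'$. Since $A_t$ is linear,
$$x_t(\mathbf u,\mathbf u')\le\|A_t(\mathbf u-\mathbf u')\|+\|R_t\|+\|R'_t\| .$$
Equation (3) and $\sum_{t\in\mathcal D_\tau}t=2\tau$ give $\sum_t(\tau/t)\|R_t\|^2\le\Delta_\tau(\mathbf u,\mathbf w)^4/2$, and likewise for $R'_t$. Minkowski's inequality now gives Eq. (4). ∎

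### B.2 Measuring the linear part

Let $t_0$ be the largest element of $\mathcal D_\tau$ with $t_0\le1/(2\Lambda)$, and let $\mathcal T_\tau=\{t\in\mathcal D_\tau:t\ge t_0\}$. To each time $t\in\mathcal T_\tau$, pure state $\rho$ and Hermitian unitary $O$, associate the vector $f\in\mathbb R^m$ defined by
$$f\cdot\mathbf v=-i\sqrt{\tau/t}\ \operatorname{tr}\big(O\,[A_t(\mathbf v),\rho]\big).$$
These vectors form a compact set $\mathcal F_{\mathbf w,\tau}$, which the experimentalist can compute from $\mathbf w$.

**Lemma 10.** *Let $K\ge5+\lceil\log_2(1+2\Lambda\tau)\rceil$.*

1. *The set $\mathcal F_{\mathbf w,\tau}$ spans $\mathbb R^m$, and $\|\mathbf v\|_{\mathbf w,\tau}\le\sqrt K\max_{f\in\mathcal F_{\mathbf w,\tau}}|f\cdot\mathbf v|$.*
2. *For each $f\in\mathcal F_{\mathbf w,\tau}$, experiments with no control and total duration $\tau$ produce a number $y=f\cdot(\mathbf u-\mathbf w)+b+\xi$. Here $b$ is deterministic with $|b|\le\Delta_\tau(\mathbf u,\mathbf w)^2$, and $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$.*

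*Proof.* (1) Let $r=\max_f|f\cdot\mathbf v|$ and fix $t\in\mathcal T_\tau$. The operator $A_t(\mathbf v)$ is Hermitian and traceless, so its extreme eigenvalues obey $\lambda_+-\lambda_-\ge\|A_t(\mathbf v)\|$. Regard two corresponding orthonormal eigenvectors as the $Z$ basis of a qubit. Take $\rho=(1+X)/2$ on this qubit, and take $O=Y$ on the qubit and the identity on its complement. Then $f\cdot\mathbf v=\sqrt{\tau/t}\,(\lambda_+-\lambda_-)$. Thus each $t\in\mathcal T_\tau$ contributes at most $r^2$ to $\|\mathbf v\|^2_{\mathbf w,\tau}$.

For the shorter times, write $V=V(\mathbf v)$. From $\|\alpha_s(V)-V\|\le2\Lambda s\|V\|$ we get
$$\|A_{t_0}(\mathbf v)\|\ge t_0(1-\Lambda t_0)\|V\|\ge t_0\|V\|/2.\tag{5}$$
Since $\|A_t(\mathbf v)\|\le t\|V\|$, the times $t<t_0$ together contribute at most $\tau t_0\|V\|^2\le4r^2$. The norm bound follows because $|\mathcal T_\tau|+4\le K$.

If $r=0$, then Eq. (5) gives $V=0$ and hence $\mathbf v=0$. So the set spans.

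(2) Prepare $\rho$, evolve for time $t$, and measure $U_t(\mathbf w)OU_t(\mathbf w)^\dagger$. The outcome is $\pm1$, with mean
$$\operatorname{tr}(OW_t\rho W_t^\dagger)=\operatorname{tr}(O\rho)-i\operatorname{tr}\big(O[A_t(\mathbf u-\mathbf w),\rho]\big)+\operatorname{tr}\big(O(R_t\rho+\rho R_t^\dagger+X_t\rho X_t^\dagger)\big).$$
By Eq. (3), the last term has modulus at most $(t/\tau)\Delta_\tau(\mathbf u,\mathbf w)^2$.

Repeat the experiment $\tau/t$ times. Subtract $\operatorname{tr}(O\rho)$ from the average outcome and multiply by $\sqrt{\tau/t}$ to obtain $y$. The bound on $b$ follows from $t\le\tau$. The bound on $\xi$ is Hoeffding's lemma. ∎

### B.3 The algorithm and its cost

**Algorithm 11.** *Input: a horizon $\tau_*$, a failure probability $\delta$, a number $K\ge5+\lceil\log_2(1+2\Lambda\tau_*)\rceil$, and an accuracy $0<\theta\le1/(20\sqrt{mK})$.*

1. Choose any $\mathbf w\in\Theta$. Let $J\ge0$ be the least integer with $3\Lambda\tau_*2^{-J}\le\theta$.
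2. For $j=J,J-1,\dots,0$:
   - Set $\tau=2^{-j}\tau_*$, $\ \delta_j=2^{-j-1}\delta$, and $n_j=\lceil400Km(2m+4\ln(1/\delta_j))/\theta^2\rceil$.
   - Form the list of Lemma 7 for $\mathcal F_{\mathbf w,\tau}$ and $n_j$. Measure each entry independently as in Lemma 10, and compute the least-squares estimate $\hat{\mathbf v}$.
   - Among all $\mathbf w'\in\Theta$ with $\Delta_\tau(\mathbf w',\mathbf w)\le\theta$, choose one minimizing $\max_{f\in\mathcal F_{\mathbf w,\tau}}|f\cdot(\mathbf w'-\mathbf w-\hat{\mathbf v})|$. Replace $\mathbf w$ by $\mathbf w'$.
3. Return $\tilde{\mathbf u}=\mathbf w$.

The minimization is over a compact set containing $\mathbf w$, so it is always well defined.

**Theorem 12.** *Algorithm 11 has cost*
$$T=O\!\left(Km\,(m+\log(1/\delta))\,\tau_*/\theta^2\right).$$
*For every $\mathbf u\in\Theta$, with probability at least $1-\delta$, its output satisfies $\Delta_{\tau_*}(\mathbf u,\tilde{\mathbf u})\le\theta$. In that case $\|U_t(\mathbf u)-U_t(\tilde{\mathbf u})\|\le\theta\sqrt{t/\tau_*}$ for all $0\le t\le\tau_*$.*

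*Proof.* We show that $\Delta_\tau(\mathbf u,\mathbf w)\le\theta$ at the start of each round. For the first round this is Lemma 8(1).

Suppose it holds at the start of round $j$, and condition on all earlier data. By Lemma 10(2), Lemma 7 applies with $\mathbf v=\mathbf u-\mathbf w$ and $b=\theta^2$. With probability at least $1-\delta_j$,
$$\max_f|f\cdot(\mathbf u-\mathbf w-\hat{\mathbf v})|\le r:=\sqrt{2m}\,\theta^2+\frac\theta{20\sqrt K}.$$
The true point $\mathbf u$ is a candidate in the minimization, so $\max_f|f\cdot(\mathbf u-\mathbf w')|\le2r$. Lemma 10(1) and Eq. (4) then give
$$\Delta_\tau(\mathbf u,\mathbf w')\le2\sqrt K\,r+\sqrt2\,\theta^2\le\Big(\frac{2\sqrt2}{20}+\frac1{10}+\frac{\sqrt2}{20}\Big)\theta<\frac\theta3 .$$
By Lemma 8(2), $\Delta_{2\tau}(\mathbf u,\mathbf w')\le\theta$, which completes the induction.

The failure probabilities sum to at most $\delta$. The last round gives the bound on $\Delta_{\tau_*}$, and Lemma 8(3) gives the bound on the dynamics. Round $j$ costs at most $2n_j2^{-j}\tau_*$, and summing over $j$ gives $T$. ∎

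This proves the upper bound in Theorem 2. The formal version of Theorem 1 follows.

**Theorem 13.** *There is a protocol with no control and cost*
$$T=O\!\left(\frac{m^{3/2}\,(m+\log(1/\delta))\,\log^{3/2}(\Lambda/\epsilon)}{\epsilon}\right)$$
*such that for every $\mathbf u\in\Theta$, with probability at least $1-\delta$, both $\Gamma(\mathbf u,\tilde{\mathbf u})\le\epsilon$ and $\max_j|E_j(\mathbf u)-E_j(\tilde{\mathbf u})|\le3\epsilon$.*

*Proof.* Run Algorithm 11 with
$$K=5+\lceil\log_2(1+2\Lambda/\epsilon)\rceil,\qquad\theta=\frac1{20\sqrt{mK}},\qquad\tau_*=\frac{4\theta}\epsilon\le\frac1\epsilon .$$
Apply Theorem 12, Lemma 8(4) and Lemma 6. ∎

## C Optimality of the algorithm

### C.1 A matching lower bound for dynamics

**Theorem 14.** *Let $H_0=0$, let the $P_a$ be the $m=2N$ operators $Z_i,X_i$, and let $\Theta=[-1,1]^m$. Let $\tau\ge2$ and $0<\theta\le1/20$. Suppose that for every $\mathbf u$, with probability at least $2/3$, a protocol with no control outputs a channel within diamond norm $\theta$ of evolution by $U_\tau(\mathbf u)$. Then $T=\Omega(m^2\tau/\theta^2)$.*

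*Proof.* We use Assouad's method [25]. Put $\omega=\pi/(2\tau)$ and $\varphi=10\theta/N$. For $s\in\{\pm1\}^N$, define
$$H_s=\omega\sum_i(\cos\varphi\,Z_i+s_i\sin\varphi\,X_i).$$

Suppose $s$ and $s'$ differ at $h$ sites. Then $e^{iH_{s'}\tau}e^{-iH_s\tau}$ is a product of $h$ factors $e^{\pm2i\varphi Y_i}$, and its eigenvalues include $e^{\pm2ih\varphi}$. An equal superposition of the corresponding eigenvectors shows that the two channels differ in diamond norm by at least $2\sin(2h\varphi)\ge2h\varphi$. Here we used $2h\varphi\le1$.

Round the output of the protocol to the nearest of these channels, with label $\hat s$. On success, this channel is within $2\theta$ of the true one, so $\hat s$ has at most $\theta/\varphi=N/10$ wrong signs. The expected number of wrong signs is therefore at most $\frac23\cdot\frac N{10}+\frac N3=\frac{2N}5$.

If $s$ and $s'$ differ at one site, then $x_t=2\sin\varphi\,|\sin\omega t|$, and so $\Gamma\le4\varphi^2\omega$. By Lemma 5, for uniformly random $s$ each sign is wrong with probability at least $(1-2\varphi\sqrt{\omega T})/2$. Comparing the two bounds gives $T\ge1/(100\varphi^2\omega)=\Omega(N^2\tau/\theta^2)$. ∎

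The diamond distance between two evolutions is at most $2x_\tau$, so this completes Theorem 2. Since $x_\tau\le\sqrt{\Gamma\tau}$, taking $\tau=2$ also shows that reaching $\Gamma\le\epsilon$ costs $\Omega(m^2/\epsilon)$ for small $\epsilon$.

### C.2 Arbitrary estimation tasks

**Theorem 15.** *With probability at least $1-\delta$, the output of Theorem 13 satisfies $\operatorname{dist}(F(\tilde{\mathbf u}),F(\mathbf u))\le\mu_F(\mathbf u,\epsilon)$ for all $F$ simultaneously.*

*Conversely, for any $F$, $\mathbf u$ and $0\le r<\mu_F(\mathbf u,\epsilon)$, there is a point $\mathbf u'$ with $\Gamma(\mathbf u,\mathbf u')\le\epsilon$ and the following property. Every protocol with no control and $T\le1/(16\epsilon)$ errs by more than $r/2$, with probability at least $3/8$, at $\mathbf u$ or at $\mathbf u'$.*

*Proof.* The first claim follows from the definition of $\mu_F$. For the second, choose $\mathbf u'$ with $\Gamma\le\epsilon$ and $\operatorname{dist}(F(\mathbf u),F(\mathbf u'))>r$. No output is within $r/2$ of both values. Lemma 5 gives $\mathrm{TV}\le1/4$, so the two error probabilities sum to at least $3/4$. ∎

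It remains to evaluate $\mu_F$ for smooth $F$. Let $\Pi_k$ be the projections onto the eigenspaces of $H(\mathbf u)$. The directions that preserve the spectrum to first order form the subspace
$$\mathcal G=\{\mathbf v:\ \Pi_kV(\mathbf v)\Pi_k=0\text{ for all }k\}.$$

**Theorem 16.** *Let $\mathbf u$ be an interior point of $\Theta$, and let $F$ be real-valued and $C^2$ near $\mathbf u$, with $\nabla F(\mathbf u)\ne0$. As $\epsilon\to0$,*
$$\mu_F(\mathbf u,\epsilon)\asymp\begin{cases}\epsilon&\text{if }\nabla F(\mathbf u)\perp\mathcal G,\\ \sqrt\epsilon&\text{otherwise.}\end{cases}$$
*In this theorem alone, the constants may depend on $F$, on $\mathbf u$ and on the Hamiltonian family.*

*Proof.* For the upper bounds, suppose $\Gamma(\mathbf u,\mathbf u+\mathbf v)\le\epsilon$ and write $V=V(\mathbf v)$. Duhamel's formula gives $x_t\ge t(1-\Lambda t)\|V\|$. Taking $t=1/(2\Lambda)$ yields $\|V\|\le\sqrt{8\Lambda\epsilon}$. Hence $\|\mathbf v\|_2=O(\sqrt\epsilon)$, and $\mu_F=O(\sqrt\epsilon)$ in both cases.

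By degenerate perturbation theory, the energy shifts are the eigenvalues of the blocks $\Pi_kV\Pi_k$, up to $O(\|V\|^2)=O(\epsilon)$. By Lemma 6, these shifts are at most $3\epsilon$. So every block has norm $O(\epsilon)$, and $\mathbf v$ is within $O(\epsilon)$ of $\mathcal G$. If $\nabla F\perp\mathcal G$, Taylor's theorem gives $\mu_F=O(\epsilon)$.

For the lower bounds, moving along $\nabla F$ and using Eq. (2) gives $\mu_F=\Omega(\epsilon)$ in both cases.

Finally, suppose $\mathbf v\in\mathcal G$ and $\mathbf v\cdot\nabla F\ne0$. Write $H=H(\mathbf u)$. Since $V(\mathbf v)$ has no diagonal blocks, it equals $i[G,H]$ for some Hermitian $G$. Let $H_\lambda=e^{i\lambda G}He^{-i\lambda G}$. Then $\|H(\mathbf u+\lambda\mathbf v)-H_\lambda\|=O(\lambda^2)$, so this pair has $\Gamma=O(\lambda^2)$ by Eq. (2). The pair $H,H_\lambda$ has $x_t\le2|\lambda|\,\|G\|\min\{1,\Lambda t\}$, so it also has $\Gamma=O(\lambda^2)$.

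The triangle inequality for $\sqrt\Gamma$ gives $\Gamma(\mathbf u,\mathbf u+\lambda\mathbf v)=O(\lambda^2)$. Taking $\lambda$ to be a small multiple of $\sqrt\epsilon$ gives $\mu_F=\Omega(\sqrt\epsilon)$. ∎

Theorems 15 and 16 together are the formal version of Theorem 3.

### C.3 A single unknown parameter

**Corollary 17.** *Let $H(u)=H_0+uP$, with $\Theta$ an interval. Suppose that at some inverse temperature $\beta\neq0$ the thermal expectation value satisfies $|\langle P\rangle_\beta|\ge\kappa>0$ throughout $\Theta$. Then $u$ can be learned to precision $\epsilon$ with probability at least $1-\delta$, with no control, at cost*
$$T=O\!\left(\frac{\log(1/\delta)}{\kappa\epsilon}\,\log^{3/2}\frac\Lambda{\kappa\epsilon}\right).$$

*Proof.* The free energy $-\beta^{-1}\ln\operatorname{tr}e^{-\beta H(u)}$ has derivative $\langle P\rangle_\beta$, which has constant sign on $\Theta$. The free energy also changes by at most the largest change of an eigenvalue. Lemma 6 therefore gives $\kappa|u-\tilde u|\le3\Gamma(u,\tilde u)$. Apply Theorem 13 with precision $\kappa\epsilon/3$. ∎

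## D Learning the density of states non-adaptively

Let $d=2^N$, and define
$$\mathcal W(\mathbf u,\mathbf u')=\frac1d\sum_j|E_j(\mathbf u)-E_j(\mathbf u')|,\qquad\chi_t=\frac1d\operatorname{tr}\big(U_t(\mathbf u')^\dagger U_t(\mathbf u)\big).$$
The quantity $\mathcal W$ is the Wasserstein distance between the two densities of states. Let $\mathcal L_\tau$ consist of the elements of $\mathcal D_\tau$ from $\tau$ down to the largest one that is at most $1/(4\Lambda)$.

**Lemma 18.** $\displaystyle\ \mathcal W(\mathbf u,\mathbf u')\le\frac1\tau+5\sum_{t\in\mathcal L_\tau}\frac{1-|\chi_t|^2}t$.

*Proof.* Choose orthonormal eigenbases of the two Hamiltonians. Draw a pair $(j,k)$ with probability $|\langle E_k(\mathbf u')|E_j(\mathbf u)\rangle|^2/d$, and let $g=E_j(\mathbf u)-E_k(\mathbf u')$. Then $\chi_t=\mathbb Ee^{-igt}$.

Both indices are uniformly distributed, and the sorted matching is an optimal coupling on the line. Hence $\mathcal W\le\mathbb E|g|$. The $P_a$ are traceless, so $\mathbb Eg=0$. If $z$ is the difference of two independent copies of $g$, Jensen's inequality then gives $\mathbb E|g|\le\mathbb E|z|$. We also have $|z|\le4\Lambda$ and $1-|\chi_t|^2=\mathbb E(1-\cos zt)$.

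Whenever $|z|\ge1/\tau$, some $t\in\mathcal L_\tau$ has $1\le|z|t<2$. For this $t$,
$$\frac{1-\cos zt}t\ge\frac{(1-\cos1)|z|}2\ge\frac{|z|}5 .$$
Thus $|z|\le1/\tau+5\sum_{t\in\mathcal L_\tau}(1-\cos zt)/t$ in all cases. Taking expectations proves the lemma. ∎

**Lemma 19.** *Prepare each qubit independently in a uniformly random one of the six Pauli eigenstates, evolve for time $t$, and measure in a Haar-random basis of $\mathbb C^d$. Record the input, the basis and the outcome. The laws of this record under $\mathbf u$ and $\mathbf u'$ have affinity at most $1-(1-|\chi_t|^2)/12$.*

*Proof.* Fix the input $\psi$, and let $q$ be the squared overlap of the two output states. Their density matrices differ by an operator whose nonzero eigenvalues are $\pm\sqrt{1-q}$. Writing a Haar-random vector as a normalized standard complex Gaussian vector $(g_1,\dots,g_d)$ gives
$$\mathrm{TV}=\tfrac12\sqrt{1-q}\ \mathbb E\big||g_1|^2-|g_2|^2\big|=\tfrac12\sqrt{1-q}.$$
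The affinity conditional on $\psi$ is therefore at most $\sqrt{1-\mathrm{TV}^2}\le1-(1-q)/8$.

Now expand $U_t(\mathbf u')^\dagger U_t(\mathbf u)=\sum_Pc_PP$ in Pauli operators, so that $c_I=\chi_t$ and $\sum_P|c_P|^2=1$. For our inputs, $\mathbb E\langle P\rangle_\psi\langle P'\rangle_\psi=\delta_{PP'}3^{-|P|}$, where $|P|$ is the weight. Hence $\mathbb E(1-q)\ge\frac23(1-|\chi_t|^2)$. Averaging the conditional affinity over $\psi$ completes the proof. ∎

**Theorem 20.** *A non-adaptive protocol made of the experiments in Lemma 19 achieves $\mathcal W(\mathbf u,\tilde{\mathbf u})\le\epsilon$ with probability at least $1-\delta$, for every $\mathbf u\in\Theta$, at cost*
$$T=O\!\left(\frac m\epsilon\log^2\frac\Lambda{\epsilon\delta}\right).$$

*Proof.* Let $\mathcal N\subseteq\Theta$ be a $\gamma$-net in the maximum norm with $|\mathcal N|\le(3/\gamma)^m$. Set $\tau=4/\epsilon$ and $n=\lceil60\ln(2|\mathcal N|/\delta)\rceil$. For each $t\in\mathcal L_\tau$, perform $n\tau/t$ independent experiments of duration $t$. Return a point of $\mathcal N$ with maximum likelihood.

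The cost is $T=n\tau|\mathcal L_\tau|$. Choose $\gamma=c(\epsilon\delta/\Lambda)^4$ for a sufficiently small absolute constant $c$. Since $m\le\Lambda$, this gives the stated bound on $T$, together with $m\gamma\le\epsilon/2$ and $m\gamma T\le\delta/2$.

Let $\mathbf u_0\in\mathcal N$ be within $\gamma$ of $\mathbf u$, so that $\|H(\mathbf u)-H(\mathbf u_0)\|\le m\gamma$. Then $\mathcal W(\mathbf u,\mathbf u_0)\le\epsilon/2$. By Eq. (2), the laws of the full data under $\mathbf u$ and $\mathbf u_0$ differ in total variation by at most $m\gamma T\le\delta/2$. It therefore suffices to show that, for data drawn under $\mathbf u_0$, we have $\mathcal W(\mathbf u_0,\tilde{\mathbf u})\le\epsilon/2$ with probability at least $1-\delta/2$.

Consider any $\mathbf u'\in\mathcal N$ with $\mathcal W(\mathbf u_0,\mathbf u')>\epsilon/2=2/\tau$. Affinities multiply over independent experiments, so Lemmas 18 and 19 give
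$$B\le\exp\Big(-\frac{n\tau}{12}\sum_{t\in\mathcal L_\tau}\frac{1-|\chi_t|^2}t\Big)\le e^{-n/60}\le\frac\delta{2|\mathcal N|}.$$
Markov's inequality, applied to the square root of the likelihood ratio, shows that $\mathbf u'$ is at least as likely as $\mathbf u_0$ with probability at most $B$. A union bound over $\mathcal N$ completes the proof. ∎

This is the formal version of Theorem 4.
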